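# On fixed point sets of uniformly Lipschitzian mappings and minimizers of Polyak–Łojasiewicz functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a nonempty closed subset of a real Hilbert space $H$. Assume that $F$ lies in a closed subspace of infinite codimension, which can always be arranged by enlarging $H$. We determine when $F$ is the fixed point set of a mapping whose iterates have a common Lipschitz constant $k<\pi/2$. This happens if and only if $F$ is the set of minimizers of a function on $H$ that has a Lipschitz gradient and satisfies the Polyak–Łojasiewicz inequality. At $k=\pi/2$, every such $F$ occurs. The constant $k$ can be taken close to $1$ if and only if $F$ is close to convex in a scale-invariant sense. For compact planar sets, we show that $k<\pi/2$ is attainable exactly when the set has bounded turning and connected complement. We also show that for every $k>1$ the fixed point set may fail to be a Lipschitz retract.

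**MSC:** 47H09; 47H10; 54C15; 90C26

**Keywords:** Uniformly Lipschitzian mapping; Asymptotically nonexpansive mapping; Fixed point set; Polyak–Łojasiewicz inequality; Hierarchical problem

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed, and convex. We consider mappings $S:C\to C$ such that
$$\|S^nu-S^nv\|\le(1+\theta_n)\|u-v\|\quad\forall n\ge1,\ u,v\in C, \tag{1.1}$$
where $\{\theta_n\}\subset[0,\infty)$ is bounded. The mapping is asymptotically nonexpansive if $\theta_n\to0$, and uniformly $k$-Lipschitzian if $1+\theta_n\le k$ for all $n$. Its fixed point set is denoted by $\mathrm{Fix}(S)$.

Such sets serve as constraints in hierarchical problems. Ceng, Yao, and Shehu [1] gave two strongly convergent algorithms for finding $x^*\in\Omega$ with
$$\langle(I-f)x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega. \tag{1.2}$$
Here $f$ is a contraction. The set $\Omega$ consists of the common solutions of variational inequalities and of fixed point problems for an asymptotically nonexpansive mapping and a uniformly Lipschitzian family of pseudocontractions. Their approach depends on the geometry of $\Omega$. Indeed, if (1.2) is solvable for $f\equiv u\in\operatorname{conv}\Omega$, then $x^*=u$. So solvability for all contractions forces $\Omega$ to be convex.

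For $\theta_n\to0$, this geometry is understood. The set $\mathrm{Fix}(S)$ is closed and convex [2], and every nonempty closed convex set is the fixed point set of a projection. Which constraint sets does (1.1) describe when $\theta_n$ does not tend to zero?

Goebel and Kirk [3] began the study of uniformly $k$-Lipschitzian mappings. For bounded $C$, Lifshitz [4] proved that $\mathrm{Fix}(S)\ne\emptyset$ if $k<\sqrt2$, and Baillon [5] found a fixed point free example with $k=\pi/2$. Sędłak and Wiśnicki [6] showed that $\mathrm{Fix}(S)$ is a retract of $C$ in the range treated in [3]. Wiśnicki [7] obtained a Hölder retraction for $k<\sqrt2$. He asked whether, under the hypotheses of [3], $\mathrm{Fix}(S)$ is a Lipschitz or a Hölder retract. Very recently, $\pi/2$ was shown to be the exact threshold for existence [8, 9], and Ma [8] also obtained an orbit error bound and a Hölder retraction. These structural results give necessary conditions. They do not identify the sets that occur.

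We show that the answer is a class from nonconvex optimization. Call $\varphi:H\to\mathbf R$ a *smooth Polyak–Łojasiewicz (PŁ) function* if it is bounded below, has a Lipschitz gradient, and satisfies, for some $\mu>0$,
$$\|\nabla\varphi(x)\|^2\ge2\mu\,(\varphi(x)-\inf\varphi)\quad\forall x\in H. \tag{1.3}$$
This is Polyak's condition for linear convergence of the gradient method [10]. It is also a common hypothesis on the lower level of nonconvex bilevel problems [11].

For a nonempty closed set $F$ contained in a closed subspace of infinite codimension, we prove the following.

- $F$ is the fixed point set of a uniformly $k$-Lipschitzian mapping with $k<\pi/2$ if and only if it is the set of minimizers of a smooth PŁ function on $H$ (Theorem 3.3).
- $F$ is always the fixed point set of a uniformly $\pi/2$-Lipschitzian mapping (Theorem 3.3).
- The constant $k$ can be taken near $1$ if and only if $F$ is nearly convex at every scale (Theorem 3.4).

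The necessity statements need no assumption on codimension. In Section 4, we turn the first criterion into a geometric one for compact planar sets, and we answer the Lipschitz part of Wiśnicki's question in the negative.

## 2 Preliminaries

We use the following terminology.

(a) A set $F\subset H$ has *infinite codimension* if it lies in a closed subspace $H_0$ with $\dim H_0^\perp=\infty$. In this case there is a linear isometry of $H\oplus\ell_2$ onto $H$ that sends $(x,0)$ to $x$ for all $x\in H_0$.

(b) For $q\in[0,1]$, a *$q$-merit function* is a Fréchet differentiable $h:H\to[0,\infty)$ such that $\nabla h$ is nonexpansive and $\|\nabla h\|^2\ge2qh$. We write $Z(h)=h^{-1}(0)$.

(c) For a nonempty closed set $F$, let $\kappa(F)$ be the least $\kappa\ge0$ such that
$$\operatorname{dist}(y,F)^2\le\kappa^2\sum_ia_i\|x_i-y\|^2$$
for every finite convex combination $y=\sum_ia_ix_i$ of points of $F$. Always $\kappa(F)\le1$, and $\kappa(F)=0$ exactly when $F$ is convex. This is a mean square form of Michael's paraconvexity [12].

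The first lemma is standard; see [10] for its origin.

**Lemma 2.1** *Let $h$ be a $q$-merit function and put $g=\sqrt{2h}$. Then $\|\nabla h\|\le g$, and $g$ is nonexpansive. If $q>0$, then $Z(h)\neq\emptyset$, and there is a continuous retraction $\Pi:H\to Z(h)$ with*
$$\|\Pi x-x\|\le q^{-1/2}g(x)\le q^{-1/2}\operatorname{dist}(x,Z(h)).$$

*Proof* Since $\nabla h$ is nonexpansive,
$$|h(x+u)-h(x)-\langle\nabla h(x),u\rangle|\le\tfrac12\|u\|^2. \tag{2.1}$$
Taking $u=-\nabla h(x)$ gives $\|\nabla h\|\le g$. Hence $\|\nabla g\|\le1$ where $g>0$, and $g$ is nonexpansive.

Let $q>0$, and let $\dot x=-\nabla h(x)$. While $g>0$, we have $\dot g=-\|\nabla h\|^2/g$. Thus $\dot g\le-qg$ and $\dot g\le-\sqrt q\,\|\dot x\|$. The part of the trajectory after time $t$ therefore has length at most $q^{-1/2}e^{-qt}g(x(0))$. So the flow converges locally uniformly, and its limit is the required $\Pi$. □

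It follows that the sets of minimizers of smooth PŁ functions are exactly the sets $Z(h)$, where $h$ is a $q$-merit function with $q>0$. One passes from $\varphi$ to $h$ by subtracting the infimum and rescaling.

**Lemma 2.2** ([13, Chap. 18]) *Let $\Theta:H\to(-\infty,\infty]$ be proper, lower semicontinuous, and $\beta$-strongly convex. Then its conjugate $\Theta^*$ is Fréchet differentiable, and $P=\nabla\Theta^*=(\partial\Theta)^{-1}$ satisfies $\langle Px-Py,x-y\rangle\ge\beta\|Px-Py\|^2$. In particular, $P$ is $1/\beta$-Lipschitzian, and $I-P$ is nonexpansive if $\beta\ge1/2$.*

Consider the real functions on $C$ that are bounded on bounded sets. A *mean on $C$* is a linear functional $\nu$ on this space for which there is a nonempty bounded set $D\subset C$ with $\nu(f)\le\sup_Df$ for all $f$. A mean is positive and satisfies $\nu(1)=1$.

The barycenter $\bar\nu$ is defined by $\langle\bar\nu,a\rangle=\nu(\langle\cdot,a\rangle)$ for all $a\in H$. It lies in $C$ by the separation theorem. With $\sigma(\nu)^2=\nu(\|\cdot-\bar\nu\|^2)$, one has
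$$\nu(\|\cdot-z\|^2)=\sigma(\nu)^2+\|\bar\nu-z\|^2\quad\forall z\in H. \tag{2.2}$$
Means were used for uniformly Lipschitzian mappings in [7, 8, 14].

The last lemma is needed only in Section 4.

**Lemma 2.3** ([15, Corollary 4.18]) *Let $Q$ be a Jordan domain, let $\xi_0\in Q$, and let $J\subset\partial Q$ be an arc. There is a constant $K=K(Q,\xi_0,J)$ with the following property. For every univalent $\Phi:Q\to\mathbf C$, some hyperbolic geodesic from $\xi_0$ to $J$ has an image of length at most $K|\Phi'(\xi_0)|$.*

## 3 Main results

We first pass from mappings to functions. For a nonempty convex set $\mathcal M$ of means on $C$, put
$$d(z)=\inf_{\nu\in\mathcal M}\nu(\|\cdot-z\|^2)^{1/2},\quad z\in H.$$
By (2.2), $d$ is nonexpansive. The next lemma regularizes $d^2$ in the spirit of Lasry and Lions [16].

**Lemma 3.1** *Suppose that, for some $\rho\in[0,1]$,*
$$d(\bar\nu)\le\rho\,\sigma(\nu)\quad\forall\nu\in\mathcal M. \tag{3.1}$$
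*For $\lambda\in(0,\frac12]$, define*
$$h(z)=\tfrac12\inf_{\nu\in\mathcal M}\{\lambda\sigma(\nu)^2+\|\bar\nu-z\|^2\},\qquad q=\frac{\lambda(1-\rho^2)^2}{\lambda(1-\rho^2)^2+4\rho^2}.$$
*Then $h$ is a $q$-merit function and $\lambda d^2\le2h\le d^2$. Moreover, $P=I-\nabla h$ maps $H$ into $C$ and is $(1-\lambda)^{-1}$-Lipschitzian.*

*Proof* The bounds on $h$ follow from (2.2).

The function $y\mapsto\inf\{\nu(\|\cdot\|^2):\nu\in\mathcal M,\ \bar\nu=y\}$ is convex and is at least $\|y\|^2$. Let $G$ be its lower semicontinuous hull. Then $G$ is proper and convex, its domain lies in $C$, and $V=G-\|\cdot\|^2\ge0$. Passing to the hull does not change the infimum defining $h$, so
$$2h(z)=\inf_y\{\lambda V(y)+\|y-z\|^2\}. \tag{3.2}$$
Equivalently, $h=\frac12\|\cdot\|^2-\Theta^*$, where $\Theta=\frac12(\lambda G+(1-\lambda)\|\cdot\|^2)$. Lemma 2.2 gives the assertions about $P$ and shows that $\nabla h$ is nonexpansive.

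It remains to prove $\|\nabla h\|^2\ge2qh$. Fix $z$. The point $y=Pz$ attains the infimum in (3.2), and $2y+\frac2\lambda(z-y)\in\partial G(y)$. This subgradient relation reads
$$V(y')+\|y'-y\|^2\ge V(y)+\tfrac2\lambda\langle z-y,y'-y\rangle\quad\forall y'\in H.$$
Take $y'=\bar\nu$ with $\nu\in\mathcal M$, and put $e=\nu(\|\cdot-y\|^2)^{1/2}$. By (2.2), the left side is at most $e^2$, and $\|y'-y\|\le e$. Taking the infimum over $\nu$ yields
$$V(y)\le d(y)^2+\tfrac2\lambda\|z-y\|\,d(y).$$
On the other hand, (3.1) and the continuity of $d$ give $d(y)^2\le\rho^2V(y)$. Hence
$$\lambda^2(1-\rho^2)^2V(y)\le4\rho^2\|z-y\|^2.$$
Since $2h(z)=\lambda V(y)+\|z-y\|^2$ and $\nabla h(z)=z-y$, the conclusion follows. □

The following estimate produces the constant $\pi/2$. The existence of fixed points, which it implies, is the theorem of [8, 9].

**Lemma 3.2** *Let $S:C\to C$ satisfy (1.1) and have a bounded orbit. Put $k=1+\limsup_n\theta_n$. Let $\mathcal M$ be the set of means with $\nu(f\circ S)=\nu(f)$ for all $f$. Then $\mathcal M$ is nonempty and convex, $d^{-1}(0)=\mathrm{Fix}(S)$, and*
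$$d(\bar\nu)\le\min\{2k/\pi,\ \sqrt{k^2-1}\}\,\sigma(\nu)\quad\forall\nu\in\mathcal M.$$

*Proof* Fix a Banach limit $\mathrm{LIM}$. The set $\bigcup_nS^n(D)$ is bounded whenever $D$ is bounded. In particular, $f\mapsto\mathrm{LIM}_nf(S^nx)$ belongs to $\mathcal M$ for each $x\in C$. Convexity is clear.

Evaluation at a fixed point belongs to $\mathcal M$, so $d=0$ on $\mathrm{Fix}(S)$. Conversely, let $d(z)=0$. Then $z\in C$ by (2.2). For $\nu\in\mathcal M$, invariance gives
$$\|Sz-z\|\le\nu(\|Sz-S(\cdot)\|^2)^{1/2}+\nu(\|S(\cdot)-z\|^2)^{1/2}\le(2+\theta_1)\,\nu(\|\cdot-z\|^2)^{1/2}.$$
Thus $Sz=z$.

Now fix $\nu\in\mathcal M$, and write $y=\bar\nu$ and $\sigma=\sigma(\nu)$. Consider the functions $\mathbf N\times C\to H$ that are bounded on $\mathbf N\times D$ for every bounded $D$. Equip them with
$$[A,B]=\mathrm{LIM}_n\,\nu(\langle A(n,\cdot),B(n,\cdot)\rangle),\qquad|A|=[A,A]^{1/2},$$
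and factor out the null vectors. In this inner product space, define the path
$$\Gamma_t(n,u)=S^n(y+t(u-y))-y,\quad0\le t\le1.$$
It has three properties.

- By (1.1), $|\Gamma_t-\Gamma_{t'}|\le k\sigma|t-t'|$.
- The functional $f\mapsto\mathrm{LIM}_n\,\nu(f(y+\Gamma_t(n,\cdot)))$ belongs to $\mathcal M$, by shift invariance of $\mathrm{LIM}$. Hence $|\Gamma_t|\ge d(y)$ for all $t$.
- By invariance of $\nu$, we have $|\Gamma_1|=\sigma$ and $[\Gamma_0,\Gamma_1]=\mathrm{LIM}_n\langle S^ny-y,\bar\nu-y\rangle=0$.

Therefore $d(y)^2+\sigma^2\le|\Gamma_0-\Gamma_1|^2\le k^2\sigma^2$, which is one of the two bounds.

For the other, assume $d(y)>0$ and project the path radially onto the sphere of radius $d(y)$. This does not increase its length. The projected path joins two orthogonal vectors, so $\frac\pi2d(y)\le k\sigma$. □

**Theorem 3.1** *Let $S:C\to C$ satisfy (1.1) with $k=1+\limsup_n\theta_n<\pi/2$, and let $S$ have a bounded orbit. Then $\mathrm{Fix}(S)=Z(h)$ for a $q$-merit function $h$ on $H$ with*
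$$q\ge\tfrac1{20}(\pi/2-k)^2.$$

*Proof* Apply Lemmas 3.1 and 3.2 with $\rho=2k/\pi$ and $\lambda=\frac12$. Then
$$q=\frac{(1-\rho^2)^2}{1+6\rho^2+\rho^4}\ge\frac{(1-\rho)^2}8=\frac{(\pi/2-k)^2}{2\pi^2}.\qquad\square$$

We now pass from functions to mappings. Baillon's example [5] lifts a ball onto a hemisphere and then shifts the coordinates. We use this device over each point of $H$, with a variable radius.

**Lemma 3.3** *Let $R:H\to[0,\infty)$ be continuous, let $k\ge1$, and put $U=\{(v,w)\in H\oplus\ell_2:\|w\|<R(v)\}$. Let $\Psi:U\to H\oplus\mathbf R\oplus\ell_2$ be continuous, and write $\Psi(v,w)=(v',a,w')$. Assume that*

(i) *$a^2+\|w'\|^2\ge R(v')^2$;*

(ii) *$\|\Psi(v,w)-(v,0,w)\|\le K(R(v)-\|w\|)$ for a constant $K$;*

(iii) *$\Psi$ is $k$-Lipschitzian on every compact segment in $U$ on which $w\ne0$.*

*Extend $\Psi$ by $(v,0,w)$ outside $U$, and set $S(v,w)=(v',(a,w'_1,w'_2,\dots))$. Then $S$ is a uniformly $k$-Lipschitzian self-mapping of $H\oplus\ell_2$, and $\mathrm{Fix}(S)=R^{-1}(0)\times\{0\}$.*

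*Proof* Let $M$ be the complement of $U$. On $M$, the mapping $S$ shifts $w$ to the right, so it is isometric there. By (ii), $S$ is continuous. A small translation moves any segment off $\{w=0\}$, so (iii) holds for all compact segments in $U$. If a segment meets $M$, split it at its first and last points in $M$. This shows that $S$ is $k$-Lipschitzian.

By (i), the range of $S$ lies in $M$. Hence $\|S^nx-S^nx'\|=\|Sx-Sx'\|$ for all $n\ge1$. A fixed point lies in $M$, and its component $w$ is fixed by the shift. This means $w=0$ and $R(v)=0$. □

Lifting each ball separately would only give constants slightly above $\pi/2$. In the next proof, we also move the hemisphere down the gradient of $h$ and reparametrize its angle. The gain from these corrections exceeds the loss caused by the varying radius.

**Theorem 3.2** *There is an absolute constant $c_0>0$ with the following property. For every $q\in[0,1]$ and every $q$-merit function $h$ on $H$, there is a uniformly $(\pi/2-c_0q)$-Lipschitzian self-mapping $S$ of $H\oplus\ell_2$ with $\mathrm{Fix}(S)=Z(h)\times\{0\}$.*

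*Proof* Put $\omega=\pi/2$ and $g=\sqrt{2h}$. Let $\delta\in(0,1)$ be a small absolute constant, to be fixed below. All constants implied by $O(\cdot)$ are absolute. We apply Lemma 3.3 with $R=\delta g/\omega$.

*Step 1.* We define $\Psi$. For $(v,w)\in U$, put
$$s=\frac{\|w\|}{R(v)},\qquad b=\delta\,\frac{\nabla h(v)}{g(v)},\qquad\gamma=\|b\|.$$
Then $\delta^2q\le\gamma^2\le\delta^2$. Set
$$\begin{gathered}v'=v-\tfrac12\delta^2(1-s^2)\nabla h(v),\qquad\psi=\omega s\bigl(1+\tfrac13\gamma^2(1-s^2)\bigr),\\ a=R'\cos\psi,\qquad w'=R'\sin\psi\,\frac w{\|w\|},\qquad R'=R(v'),\end{gathered} \tag{3.3}$$
with $w'=0$ if $w=0$. Below, $R$ means $R(v)$.

The mapping $\Psi$ is continuous, and (i) holds with equality. Also $\omega s\le\psi\le\omega$. Each of $\|v'-v\|$, $|R'-\|w\||$, and $R(\omega-\psi)$ is $O(R(1-s))$, so (ii) holds. By (2.1),
$$R'/R=1-\tfrac12\gamma^2(1-s^2)+O(\delta^2\gamma^2). \tag{3.4}$$

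*Step 2.* We differentiate along a compact segment in $U$ on which $w\ne0$. All quantities above are Lipschitz functions of the parameter. A dot denotes their derivative, which exists almost everywhere. Let $r$ be the derivative of $\|w\|$, and let $\dot w^\perp$ be the component of $\dot w$ orthogonal to $w$. Then $\|\dot w\|^2=r^2+\|\dot w^\perp\|^2$ and
$$\|\dot\Psi\|^2=\|\dot v'\|^2+(\dot R')^2+(R'\dot\psi)^2+\Bigl(\frac{R'\sin\psi}{Rs}\Bigr)^2\|\dot w^\perp\|^2. \tag{3.5}$$

Put $\zeta=\omega R\dot s$ and $N=\|\dot v\|^2+\gamma^2\zeta^2$. Since $\|w\|=Rs$ and $\omega\dot R=\langle b,\dot v\rangle$,
$$\omega r=\zeta+s\langle b,\dot v\rangle. \tag{3.6}$$
We have $\delta^2\dot s\,\nabla h(v)=\zeta b$, and $\nabla h$ is nonexpansive. So $\dot v'=\dot v+s\zeta b+O(\delta^2\|\dot v\|)$. Also $|\dot R'|\le\delta\|\dot v'\|$. Therefore
$$\|\dot v'\|^2+(\dot R')^2=\|\dot v\|^2+2s\zeta\langle b,\dot v\rangle+s^2\gamma^2\zeta^2+O(\delta^2N). \tag{3.7}$$

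Next, $\|\dot b\|\le2\delta\|\dot v\|/g(v)$. Hence $R$ times the derivative of $\gamma^2$ is $O(\delta^2\gamma\|\dot v\|)$, and
$$R\dot\psi=\zeta\bigl(1+\gamma^2(\tfrac13-s^2)\bigr)+O(\delta^2\gamma\|\dot v\|).$$
Multiplying by (3.4) and squaring, we get
$$(R'\dot\psi)^2=\zeta^2-\tfrac13\gamma^2\zeta^2-s^2\gamma^2\zeta^2+O(\delta^2N). \tag{3.8}$$

*Step 3.* We bound the first three terms of (3.5). By (3.6),
$$\zeta^2+2s\zeta\langle b,\dot v\rangle\le\omega^2r^2,\qquad\zeta^2\ge\tfrac12\omega^2r^2-\|\dot v\|^2.$$
Add (3.7) and (3.8). For small $\delta$, the sum is at most
$$\begin{aligned}\omega^2r^2+\|\dot v\|^2-\tfrac13\gamma^2\zeta^2+O(\delta^2N)&\le\omega^2r^2+\tfrac32\|\dot v\|^2-\tfrac14\gamma^2\zeta^2\\&\le\omega^2(1-\tfrac18\gamma^2)r^2+2\|\dot v\|^2.\end{aligned}$$
Note that $2\le\frac78\omega^2\le\omega^2(1-\frac18\gamma^2)$.

*Step 4.* We bound the last term of (3.5). Since $\omega s\le\psi\le\omega$,
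$$\frac{\sin\psi}\psi\le\frac{\sin\omega s}{\omega s}\le1-\frac{s^2}6\le1-\frac{\gamma^2s^2}6.$$
By (3.3) and (3.4),
$$\frac{R'\sin\psi}{Rs}=\omega\Bigl(1-\frac{\gamma^2(1-s^2)}6+O(\delta^2\gamma^2)\Bigr)\frac{\sin\psi}\psi\le\omega\Bigl(1-\frac{\gamma^2}6+O(\delta^2\gamma^2)\Bigr).$$
For small $\delta$, the square of this quantity is at most $\omega^2(1-\frac18\gamma^2)$.

Fix $\delta$ so that Steps 3 and 4 hold. Since $\gamma^2\ge\delta^2q$,
$$\|\dot\Psi\|^2\le\omega^2(1-\tfrac18\delta^2q)(\|\dot v\|^2+\|\dot w\|^2).$$
Integration gives (iii) with $k=\omega-c_0q$, where $c_0=\delta^2/16$. Lemma 3.3 finishes the proof. □

We can now state the characterization.

**Theorem 3.3** *Let $F\subset H$ be a nonempty closed set of infinite codimension.*

(a) *The following are equivalent:*

&emsp;(i) *$F=\mathrm{Fix}(S)$ for a uniformly $k$-Lipschitzian $S:H\to H$ with $k<\pi/2$;*

&emsp;(ii) *$F=\mathrm{Fix}(S)$ for a self-mapping $S$ of a closed convex subset of $H$ that satisfies (1.1) with $1+\limsup_n\theta_n<\pi/2$;*

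&emsp;(iii) *$F$ is the set of minimizers of a smooth PŁ function on $H$.*

(b) *There is always a uniformly $\pi/2$-Lipschitzian $S:H\to H$ with $\mathrm{Fix}(S)=F$. If $F$ is bounded, then $S$ can be chosen to map a bounded closed convex set containing $F$ into itself.*

*Proof* (a) Clearly (i) implies (ii). A fixed point has a bounded orbit, so (ii) implies (iii) by Theorem 3.1. Theorem 3.2 and the isometry of $H\oplus\ell_2$ onto $H$ from Section 2 show that (iii) implies (i).

(b) Let $C_0$ be the closed convex hull of $F$. Let $\mathcal M$ consist of the finitely supported probability measures on $F$, regarded as means on $C_0$. Then $d=\operatorname{dist}(\cdot,F)$, and (3.1) holds with $\rho=1$. Lemma 3.1 gives a $0$-merit function $h$ with $Z(h)=F$. Apply Theorem 3.2 and the same isometry.

If $F$ is bounded, let $B\subset\ell_2$ be the closed ball about $0$ of radius $2\sup_{C_0}R$. In (3.3), $v'$ is a convex combination of $v$ and $Pv\in C_0$. Hence $S$ maps $C_0\times B$ into itself. □

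Next we treat constants close to $1$.

**Theorem 3.4**

(a) *Under the hypotheses of Theorem 3.1, $\kappa(\mathrm{Fix}(S))\le3\sqrt{k^2-1}$.*

(b) *Let $F\subset H$ be a nonempty closed set of infinite codimension with $\kappa=\kappa(F)\le\frac1{16}$. Then $F=\mathrm{Fix}(S)$ for a uniformly $(1+13\kappa^{1/4})$-Lipschitzian $S:H\to H$. If $F$ is bounded, then $S$ can be chosen to map a bounded closed convex set containing $F$ into itself.*

*Proof* (a) Since $\kappa\le1$, we may assume that $\rho=\sqrt{k^2-1}\le\frac12$. Lemmas 3.1 and 3.2 with $\lambda=\frac12$ give a $q$-merit function with $q\ge\frac19$. A finitely supported probability measure $\nu$ on $\mathrm{Fix}(S)$ is an invariant mean. By Lemma 2.1,
$$\operatorname{dist}(\bar\nu,\mathrm{Fix}(S))\le3\sqrt{2h(\bar\nu)}\le3d(\bar\nu)\le3\rho\,\sigma(\nu).$$

(b) If $\kappa=0$, take the metric projection onto $F$. Otherwise, take $C_0$ and $\mathcal M$ as in the proof of Theorem 3.3(b), and apply Lemma 3.1 with $\rho=\lambda=\kappa$. The resulting $h$ has $Z(h)=F$ and $1-q\le5\kappa$, and $P$ is $(1+2\kappa)$-Lipschitzian.

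Put $g=\sqrt{2h}$, $\eta=2\kappa^{1/4}\le1$, and $R=g/\eta$. For $(v,w)\in U$ and $s=\|w\|/R(v)$, define
$$v'=sv+(1-s)Pv,\qquad a=\eta^2(R(v)-\|w\|),\qquad w'=w+\eta^2(1-s)w.$$
We check the hypotheses of Lemma 3.3. Continuity and (ii) are immediate.

For (i), inequality (2.1) gives
$$R(v')^2\le R(v)^2\bigl(1-q(1-s^2)\bigr)\le R(v)^2\bigl(s^2+10\kappa(1-s)\bigr).$$
Since $\eta^2\ge\eta^4=16\kappa$ and $2s^2+1-s\ge\frac78$, we also have
$$a^2+\|w'\|^2\ge R(v)^2\bigl(s^2+\eta^4(1-s)(2s^2+1-s)\bigr)\ge R(v)^2\bigl(s^2+14\kappa(1-s)\bigr).$$

For (iii), differentiate along a segment as before, and put $p=\nabla g(v)$. Then $\|p\|\le1$, $R\dot s=r-s\langle p,\dot v\rangle/\eta$, and $v-Pv=\eta Rp$. Hence
$$\dot v'=s(\dot v-\langle p,\dot v\rangle p)+(1-s)(Pv)^{\displaystyle\cdot}+\eta rp.$$
It follows that
$$\|\dot v'\|\le(1+2\kappa)\|\dot v\|+\eta\|\dot w\|,\quad|\dot a|\le\eta\|\dot v\|+\eta^2\|\dot w\|,\quad\|\dot w'-\dot w\|\le\eta\|\dot v\|+2\eta^2\|\dot w\|.$$
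So (iii) holds with constant $1+2\kappa+6\eta\le1+13\kappa^{1/4}$. Apply Lemma 3.3 and identify $H\oplus\ell_2$ with $H$.

Finally, $\|(a,w')\|\le2R(v)$ on $U$. For bounded $F$, the set $C_0\times B$ is therefore invariant, as in Theorem 3.3(b). □

**Remark 3.1** These results relate to earlier work as follows.

(i) Existence of fixed points and Hölder retractions are due to [4, 7–9]. The contributions here are the smooth PŁ function of Theorem 3.1 and the converse constructions. Section 4 shows that being a Hölder retract is not sufficient for a set to occur with $k<\pi/2$.

(ii) Baillon's example [5] realizes the empty set at $k=\pi/2$, and corresponds to a positive constant $h$ in (3.3). Theorem 3.3(b) realizes every nonempty closed set of infinite codimension with the same constant. At the other end, Theorem 3.4(a) with $k=1$ recovers the convexity of $\mathrm{Fix}(S)$ used in [1].

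(iii) The smoothness class in (1.3) matters. Without smoothness, the squared distance to any nonempty closed set satisfies a PŁ inequality [17]. For $C^2$ functions in finite dimensions, the inequality forces the minimizers to form a manifold [18]. Lipschitz gradients give exactly the class in Theorem 3.3(a).

(iv) The quantitative estimates do not match. Theorem 3.1 gives $q$ of order $(\pi/2-k)^2$, while Theorem 3.2 gives $\pi/2-k$ of order $q$. We do not claim that the exponent $1/4$ in Theorem 3.4(b) is sharp. The function in Theorem 3.1 is defined through invariant means, so it does not by itself give an implementable algorithm.

## 4 Applications

In this section $H$ is infinite dimensional. We identify a two-dimensional subspace of $H$ with $\mathbf C$. A set $F\subset\mathbf C$ has *bounded turning* if there is $L$ such that any distinct $a,b\in F$ are joined by an arc in $F$ of diameter at most $L|a-b|$. This condition is familiar from the theory of John disks [19]. The conformal estimate in Step 1 below is of a classical type; compare [15, Chap. 5].

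**Theorem 4.1** *For a compact set $F\subset\mathbf C$ with more than one point, the following are equivalent:*

(i) *$F=\mathrm{Fix}(S)$ for a uniformly $k$-Lipschitzian $S:H\to H$ with $k<\pi/2$;*

(ii) *$F$ has bounded turning and $\mathbf C\setminus F$ is connected;*

(iii) *$F$ is the set of minimizers of a smooth PŁ function on $\mathbf C$.*

*Proof* Assume (iii). Add $\frac12\|x^\perp\|^2$ to the function, where $x^\perp$ is the component of $x$ orthogonal to $\mathbf C$. Then Theorem 3.3 gives (i).

Assume (i). Theorem 3.1 and Lemma 2.1 give a retraction $\Pi$ onto $F$. For $a,b\in F$, the path $\Pi([a,b])$ has diameter at most $(1+q^{-1/2})|a-b|$, and it contains an arc from $a$ to $b$. A compact retract of the plane has connected complement, by Brouwer's theorem. Thus (ii) holds.

Assume (ii). Let $\phi$ map $\{|z|>1\}$ conformally onto $\mathbf C\setminus F$, with $\phi(\infty)=\infty$. Write $z=(1+t)\zeta$ with $|\zeta|=1$, and put $D(z)=D_\zeta(t)=t|\phi'(z)|$. Below, $K$ denotes constants depending only on $F$. Koebe's theorems on the disc of radius $t$ about $z$ give
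$$D(z)\le4\operatorname{dist}(\phi(z),F),\qquad t|\phi''(z)|+t^2|\phi'''(z)|\le K|\phi'(z)|. \tag{4.1}$$
In particular, $|\nabla\log D|\le K/t$.

*Step 1.* We show that
$$A_\zeta(t):=\int_0^tD_\zeta(s)^2\,\frac{ds}s\le KD_\zeta(t)^2\quad\forall t>0. \tag{4.2}$$
Let $t\le1$. The function $\Phi(\xi)=\phi(\zeta e^{t\xi})$ is univalent on $Q=\{|\xi|<2,\ \operatorname{Re}\xi>0\}$, and $|\Phi'(1)|\le KD_\zeta(t)$. Apply Lemma 2.3 with $\xi_0=1$ and the two arcs $\pm[i,\frac32i]$. The resulting geodesics cut off a domain $Q_0$ adjacent to $0$. It contains a fixed triangle
$$T=\{0<\operatorname{Re}\xi<\tfrac12,\ |\operatorname{Im}\xi|<c\operatorname{Re}\xi\}.$$

The images of the geodesics form a crosscut of $\mathbf C\setminus F$ of length at most $KD_\zeta(t)$. If its endpoints differ, join them by an arc in $F$ given by bounded turning. We obtain a Jordan curve of diameter at most $KD_\zeta(t)$. The crosscut divides $\mathbf C\setminus F$ into $\Phi(Q_0)$ and an unbounded domain, and these lie on opposite sides of the curve. Hence $\Phi(Q_0)$ lies inside it, and
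$$\int_T|\Phi'|^2\le KD_\zeta(t)^2.$$
By (4.1), $|\Phi'(\xi)|$ is comparable to $|\Phi'(\operatorname{Re}\xi)|$ on $T$. So the integral is at least $K^{-1}A_\zeta(t/2)$. Also $A_\zeta(t)-A_\zeta(t/2)\le KD_\zeta(t)^2$. This proves (4.2) for $t\le1$. It extends to $t>1$ because $|\phi'|$ is bounded above and away from zero on $|z|\ge2$.

*Step 2.* By (4.2), $tA_\zeta'(t)\ge A_\zeta(t)/K$. Hence $A_\zeta(\varepsilon t)\le\varepsilon^{1/K}A_\zeta(t)$ for $0<\varepsilon<1$. The bound on $\nabla\log D$ gives $D_\zeta(\varepsilon t)^2\le KA_\zeta(\varepsilon t)$. We can therefore fix $\varepsilon$ such that
$$D_\zeta(\varepsilon t)^2\le\tfrac12D_\zeta(t)^2\quad\text{for all }t\text{ and }\zeta.$$

*Step 3.* Define $h=0$ on $F$, and $h\circ\phi=\tilde h$ elsewhere, where
$$\tilde h(z)=A_\zeta(t)-A_\zeta(\varepsilon t)=\int_\varepsilon^1D\Bigl(uz+(1-u)\frac z{|z|}\Bigr)^2\frac{du}u.$$
By (4.1) and Step 2,
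$$0<\tilde h\le KD^2,\qquad t|\nabla\tilde h|+t^2|\nabla^2\tilde h|\le KD^2,\qquad t\,\partial_t\tilde h\ge\tfrac12D^2.$$
The chain rule gives $\frac12D\le|\nabla h|\le KD$ and $|\nabla^2h|\le K$ at $\phi(z)$. Since $D\le4\operatorname{dist}(\phi(z),F)$, the function $h$ is $C^1$ on $\mathbf C$, with a Lipschitz gradient that vanishes on $F$. Moreover, $|\nabla h|^2\ge h/K$. Thus (iii) holds. □

For example, the von Koch arc is a fixed point set for some $k<\pi/2$. The cusp $\{(|t|,t|t|):|t|\le1\}$ is not, because it lacks bounded turning. Yet the cusp is a Hölder retract of $H$. Indeed, its parameter $t$ is a $\frac12$-Hölder function on it, and this function extends to a $\frac12$-Hölder mapping of $H$ into $[-1,1]$.

Finally, we answer the Lipschitz part of the question in [7].

**Theorem 4.2** *For every $k>1$, there are a bounded closed convex set $C\subset H$ and a uniformly $k$-Lipschitzian $S:C\to C$ such that $\mathrm{Fix}(S)$ is an arc with no rectifiable subarc. In particular, $\mathrm{Fix}(S)$ is not a Lipschitz retract of $C$.*

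*Proof* Let $1<p<2$. By Schoenberg's theorem [20], there is $\chi:[0,1]\to H$ with $\|\chi(s)-\chi(t)\|^2=|s-t|^p$. We may take $F=\chi([0,1])$ to have infinite codimension. No subarc of $F$ is rectifiable.

We estimate $\kappa(F)$. Let $X,X'$ be independent copies of a finitely valued random variable in $[0,1]$. Consider the operator
$$(Lf)(x)=\tfrac12\,\mathbf E[f(x,X')-f(X',x)].$$
Its $L^1$ norm is at most $1$. Its $L^2$ norm is at most $2^{-1/2}$, since its adjoint is $u\mapsto\frac12(u(x)-u(x'))$. Apply the Riesz–Thorin theorem with $f(x,x')=x-x'$. This gives
$$\mathbf E|X-\mathbf EX|^p\le2^{1-p}\,\mathbf E|X-X'|^p.$$
Put $y=\mathbf E\chi(X)$ and $\sigma^2=\mathbf E\|\chi(X)-y\|^2=\frac12\mathbf E|X-X'|^p$. By (2.2),
$$\|y-\chi(\mathbf EX)\|^2=\mathbf E|X-\mathbf EX|^p-\sigma^2\le(2^{2-p}-1)\sigma^2.$$
Thus $\kappa(F)^2\le2^{2-p}-1$, which tends to $0$ as $p\to2$. For $p$ close to $2$, Theorem 3.4(b) provides $C$ and $S$.

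A Lipschitz retraction would send the segment from $\chi(0)$ to $\chi(1)$ to a rectifiable path in $F$ joining these points. No such path exists. □
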